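# Deciding the Relative Separation Power of Graph Neural Network Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting indices in tensor language bounds the separation power of a graph neural network (GNN) from above. It does not tell whether the bound is attained, or how two architectures with equally many indices compare. We give an algorithm for these questions. It applies to architectures of arbitrary order, with bounded or unbounded depth, built from MLPs, summations and re-indexings of tensors.

If the summations of $\mathcal A$ range over all vertices, then $\mathcal A$ separates everything that $\mathcal B$ separates if and only if it wins a finite simulation game on the two layer definitions. For bounded order, the game is solved in polynomial time. A win yields a simulation with constant-factor overhead in depth, and a loss yields an explicit pair of graphs. The hypothesis on $\mathcal A$ cannot be dropped. When summations may be masked, it is undecidable, for every $k\ge2$, whether an architecture with $k+1$ indices is as powerful as $k$-WL. Both results carry over to universal approximation.

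## 1 Introduction

Geerts and Reutter (2022) introduced the tensor language $\mathsf{TL}$ as a common notation for GNNs. They showed that a network written with $k+1$ indices is bounded by the $k$-dimensional Weisfeiler-Leman test ($k$-WL). Upper bounds of this form thereby became a matter of inspection.

**Separation power.** Lower bounds did not. Subgraph GNNs, $\delta$-2-GNNs and folklore 2-GNNs all use three indices, yet they have different separation powers. Comparisons between such architectures are proved by hand: one looks for a simulation, and failing that, for a pair of hard graphs. It is not evident that one of the two must exist. An architecture might recover the information of another through indirect identities between graph statistics, without imitating its layers.

**A complete test.** We show that this does not happen when the summations of the first architecture are *unmasked*, that is, range over all vertices. The second architecture may be masked. Domination in separation power then coincides with winning a finite game (Theorem 4.1).

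The main difficulty is that a network can forget a vertex and sum over it again later, possibly in a more useful index position. We prove that this never helps in dominating another architecture.

**Masks.** Sparse and heterogeneous GNNs restrict their summations by adjacency and vertex sorts. For such architectures, we prove that attaining $k$-WL is undecidable (Theorem 4.2). Thus a masked architecture can always be tested against an unmasked upper bound, but in general not against an unmasked lower bound.

**Approximation and universality.** The universality recipe of Geerts and Reutter needs a separately proved lower bound on separation power. Our results automate this step for unmasked architectures, and show that it cannot be automated for masked ones.

**Related work.** Hierarchies for particular families were established by Morris et al. (2020), Qian et al. (2022), Zhang et al. (2023) and Raßmann et al. (2025). Closest in aim are Zhang et al. (2024), who compare several architectures by determining, for each, the patterns whose homomorphisms it counts. Luo and Virtema (2026) unify template-based GNNs through bisimulations. To our knowledge, no earlier work gives a decision procedure that takes two higher-order architectures as input. The undecidability results of Sälzer and Lange (2023) and Benedikt et al. (2024) concern single networks with given weights.

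Our hard graphs are variants of those of Cai, Fürer and Immerman (1992), analysed through a cops-and-robber game as in Dawar and Richerby (2007). The central lemma is a monotonicity statement for that game. Such statements are known for a bounded number of cops (Seymour and Thomas, 1993), and with an additional bound on the number of rounds (Adler and Fluck, 2024). Those hold on all graphs. Ours holds on the graphs needed for comparison, but lets an arbitrary finite program constrain the cops. The use of grammars in Theorem 4.2 follows the idea of Shmueli (1993) for Datalog containment.

## 2 Background

Graphs are finite, simple and undirected. A vertex label consists of a *sort*, from a given finite set, and a real *feature*. The *type* of a tuple records its equalities, adjacencies and sorts. Its *atomic type* also records its features. For a tuple $\mathbf a$ and a map $\pi$ between index sets, put $\mathbf a_\pi=(a_{\pi(1)},a_{\pi(2)},\dots)$.

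Expressions of $\mathsf{TL}$ are built from equality, edge and label atoms by function applications and summations $\sum_y$. For a set $\mathcal F$ of functions on graphs with $s$ distinguished vertices, $\rho_s(\mathcal F)$ relates two inputs of equal size when all functions in $\mathcal F$ agree on them. Inclusions between these relations are meant for all graph sizes. We use the folklore numbering of $k$-WL.

We rely on four published facts.

- **(F1)** Graph functions written in $\mathsf{TL}$ with $k+1$ indices separate no more than $k$-WL (Geerts and Reutter, 2022, Theorem 4.4).
- **(F2)** Two labelled graphs are $k$-WL equivalent if and only if every connected labelled graph of treewidth at most $k$ has equally many label-preserving homomorphisms to both (Dvořák, 2010; Dawar et al., 2021).
- **(F3)** It is undecidable whether a linear context-free grammar generates $\Sigma^*$ (Baker and Book, 1974).
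- **(F4)** Fix a graph size and a compact label set. If a class $\mathcal F$ of continuous functions is closed under concatenation and continuous postcomposition, then its uniform closure consists of the continuous $f$ with $\rho_s(\mathcal F)\subseteq\rho_s(f)$ (Geerts and Reutter, 2022, Theorem 6.1).

## 3 Specifying Architectures

An expression describes one network. An architecture is a rule for generating expressions.

**Syntax.** An *architecture* has finitely many *channels* $X$, each with an order $k_X\ge0$. One of them is the output channel. It also has finitely many *layers* of the following two kinds:

$$
\text{copy: }\ X(\mathbf x)\leftarrow Y(\mathbf x_\pi),
\qquad\qquad
\text{pool: }\ X(\mathbf x)\leftarrow\sum_y\theta(\mathbf x,y)\cdot Y(\mathbf x,y).
$$

Here $\pi:[k_Y]\to[k_X]$ is any map, so copy layers include transposition, broadcasting and taking diagonals. In a pool layer, $k_Y=k_X+1$, and the *mask* $\theta$ is a Boolean condition on the type of $(\mathbf x,y)$. The architecture is *unmasked* if every mask is $1$. Its *order* is the largest order of a channel.

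**Semantics.** The *expressions of channel $X$* form the least sets that

- contain all atoms in $x_1,\dots,x_{k_X}$;
- are closed under continuous functions of any arity, including constants;
- contain, for each layer from $X$ to $Y$, its right-hand side with $Y$ replaced by any expression of $Y$.

The *networks* of $\mathcal A$ are the expressions of its output channel $O_{\mathcal A}$. We write $\mathcal A^{(t)}$ for those of summation depth at most $t$. Using ReLU MLPs in place of continuous functions gives the same separation power, because they interpolate on finite sets.

For output channels of the same order $s$, write

$$\mathcal A\succeq\mathcal B\quad\Longleftrightarrow\quad\rho_s(\mathcal A)\subseteq\rho_s(\mathcal B).$$

The cases $s=0,1,2$ concern graph, vertex and link embeddings.

**Examples.** For $1\le j\le k$, let $\mathcal F_{k,j}$ have channels $O_0,\dots,O_k$ of orders $0,\dots,k$, with output $O_0$. For each $j$-element set $J\subseteq[k]$, it also has a channel $M_J$ of order $k+1$. Its layers are

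$$
O_i\leftarrow\sum_yO_{i+1}\ \ (i<k),\qquad
O_k\leftarrow\sum_yM_J,\qquad
M_J(\mathbf x,y)\leftarrow O_k(\mathbf x[y/i])\ \ (i\in J).
$$

The architecture $\mathcal F_{k,k}$ is the folklore GNN and has the power of $k$-WL. The architecture $\mathcal F_{k,1}$ performs the local and global aggregations of Morris et al. (2020). Deleting $M_{\{1\}}$ from $\mathcal F_{2,1}$ gives a node-marking subgraph GNN. Further copy and pool layers give variants that communicate between subgraphs.

An unmasked architecture may still sum over neighbours, since edge atoms are available to its MLPs. A mask forces it to do so. Plain message passing and local folklore GNNs are masked. A fixed number of rounds is specified by using separate channels for each round.

**Scope.** Each channel sees the atomic type of its tuple, and each summation may be followed by an MLP. The model does not describe tied weights, or sums over several indices with no MLP in between.

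## 4 Separation Power of Architectures

### 4.1 The simulation game

Let $\mathcal A$ be unmasked and let $\mathcal B$ be arbitrary. In the game, $\mathcal B$ presents summations, and $\mathcal A$ must perform them while retaining the indices on which they depend.

**Tasks.** A *state* of $\mathcal B$ is a pair $(X,\mathbf a)$, where $\mathbf a$ is a tuple of $k_X$ *names*, possibly with repetitions. The tuple carries a type: each name has a sort, and each pair of distinct names has a *status*, adjacent or non-adjacent. The layers from $X$ to $Y$ allow three kinds of step:

- a copy layer allows a *copy step* to $(Y,\mathbf a_\pi)$;
- a pool layer allows a *reuse step* to $(Y,\mathbf aa_i)$, if this tuple satisfies the mask;
- a pool layer allows a *creation step* to $(Y,\mathbf av)$, with $v$ fresh and the type extended in any way that satisfies the mask.

A *task* $\tau$ is the result $(Y,\mathbf av)$ of a creation step. Its *new name* is $v_\tau=v$, and its *support* $S_\tau$ is the set of names in $\mathbf a$.

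A task is *pending* at a state if some nonempty sequence of steps from that state ends by creating it, and its support consists of names of that state. The *subtasks* of $\tau$ are the tasks pending at $\tau$ whose support contains $v_\tau$.

**Positions and moves.** A *position* $(Z,\lambda,\tau)$ consists of a channel $Z$ of $\mathcal A$, a task $\tau$, and a tuple $\lambda\in(S_\tau\cup\{\bot\})^{k_Z}$. It is *covering* if every name in $S_\tau$ occurs in $\lambda$. We write $\mu|_\tau$ for a tuple $\mu$ with all entries outside $S_\tau$ replaced by $\bot$.

From a covering position, $\mathcal A$ chooses a layer from $Z$ to some $Z'$ and makes one of two moves.

- An *idle move* leads to $(Z',\lambda_\pi,\tau)$ for a copy layer. For a pool layer it leads to $(Z',\lambda u,\tau)$, where $\mathcal A$ chooses $u\in S_\tau\cup\{\bot\}$.
- An *answer* uses a pool layer. Its *outcomes*, among which $\mathcal B$ chooses, are the positions $(Z',(\lambda v_\tau)|_{\tau'},\tau')$ for subtasks $\tau'$ of $\tau$.

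Let $W_0$ be the set of covering positions. Let $W_{d+1}$ consist of the covering positions from which $\mathcal A$ can reach, by zero or more idle moves through covering positions, an answer whose outcomes all lie in $W_d$.

Up to renaming there are finitely many positions, say $N$. The sets $W_d$ decrease, so $W:=W_N=W_{N+1}$.

The *initial positions* are the $(O_{\mathcal A},\mathbf r|_\tau,\tau)$ with $\tau$ pending at some state $(O_{\mathcal B},\mathbf r)$. We say that $\mathcal A$ *wins* if all of them lie in $W$.

### 4.2 Main results

**Theorem 4.1.** *Let $\mathcal A$ be unmasked, and let $\mathcal B$ be any architecture with the same output order $s$. The following are equivalent.*

1. *$\mathcal A\succeq\mathcal B$.*
2. *$\mathcal A$ wins the simulation game against $\mathcal B$.*
3. *$\rho_s(\mathcal A^{(Nt)})\subseteq\rho_s(\mathcal B^{(t)})$ for every $t\ge0$.*

*For architectures of order at most $k$, these conditions are decidable in time $2^{O(k^2)}(|\mathcal A|+|\mathcal B|)^{O(k)}$. When they fail, one can compute two inputs separated by $\mathcal B$ and by no network of $\mathcal A$.*

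Here the size of an architecture includes its list of sorts. Masks on $\mathcal A$ change the picture, even against a fixed benchmark.

**Theorem 4.2.** *Fix $k\ge2$. It is undecidable whether a given masked architecture of order $k+1$, with output order $0$, separates all graphs that $k$-WL separates. The set of architectures that do so is not recursively enumerable.*

The proofs are in the supplementary material.

## 5 Consequences for GNNs

***1. An unmasked architecture that matches another at all does so with constant-factor overhead in depth.***

Condition (1) of Theorem 4.1 allows the depth of the separating network to grow with the graphs. Condition (3) shows that this is never necessary. Moreover, $\mathcal A^{(t')}$ and $\mathcal B^{(t)}$ are themselves given by architectures, obtained by indexing channels by depth. The least $t'$ that matches a given $t$ is therefore computable.

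***2. With $k+1$ indices, an unmasked architecture cannot attain $k$-WL without combining $k$ tensors under one summation.***

**Corollary 5.1.** *Let $\mathcal A$ be unmasked of order at most $k+1$, with $\mathcal A\succeq\mathcal F_{k,j}$. Then $\mathcal A$ has a pool layer into a channel $Y(x_1,\dots,x_k,y)$ with the following property. For at least $j$ indices $i$, a chain of copy layers leads from $Y$ to a channel of order $k$ on the variables $\{x_1,\dots,x_k,y\}\setminus\{x_i\}$. In particular, the separation powers of $\mathcal F_{k,1},\dots,\mathcal F_{k,k}$ increase strictly.*

*Proof.* By successive subtasks, $\mathcal F_{k,j}$ reaches a task in a channel $M_J$ whose support has $k$ names. Channels of order $k+1$ have no pool layers. Hence $\mathcal A$ must answer from a channel of order $k$ that holds each name once.

The task has subtasks with $j$ different supports of size $k$, each omitting one old name. To answer each of them, $\mathcal A$ must first copy to a channel of order $k$ holding exactly that support. ∎

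***3. There is no complete calculus of lower bounds for masked architectures.***

By Theorem 4.2, every sound proof system with mechanically checkable proofs misses some architecture of order three that attains 2-WL. The matching upper bound for all these architectures follows from (F1) by counting indices.

## 6 Function Approximation

Say that $\mathcal A$ *approximates* $\mathcal B$ if, for every graph size and compact label set, each network of $\mathcal B$ is a uniform limit of networks of $\mathcal A$. Tuples of networks, with or without a depth bound, satisfy the hypotheses of (F4). Hence $\mathcal A$ approximates $\mathcal B$ exactly when $\mathcal A\succeq\mathcal B$, and the two theorems give the following.

**Corollary 6.1.** *For unmasked $\mathcal A$, it is decidable whether $\mathcal A$ approximates $\mathcal B$. If it does, then depth $Nt$ suffices for targets of depth $t$, whatever the graph size and accuracy.*

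*In particular, it is decidable whether an unmasked architecture approximates all continuous $k$-WL-invariant graph functions. For masked architectures this is undecidable for every $k\ge2$.*

## 7 Conclusion

For unmasked architectures, every inclusion in separation power is witnessed by a finite simulation, and every non-inclusion by a Cai–Fürer–Immerman pair. Both can be found mechanically.

Two questions remain open. Our undecidability proof uses sorts and inequality in its masks, so it does not settle lower bounds for masks that only demand adjacency. Also, our monotonicity argument uses many copies of each summation, so it does not determine which individual patterns an architecture counts.

# Supplementary Material

## A Details of Section 3

Fix an architecture and nonempty graphs $G,H$. Write $\mathbf p\approx^t_X\mathbf q$ if all expressions of $X$ of summation depth at most $t$ agree on $(G,\mathbf p)$ and $(H,\mathbf q)$.

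**Lemma A.1.** *The relations $\approx_X^t$ form the largest family $R_X^t$ in which every $(\mathbf p,\mathbf q)\in R_X^t$ satisfies the following.*

- *(a) The tuples have the same atomic type.*
- *(b) For each copy layer from $X$ to $Y$, we have $(\mathbf p_\pi,\mathbf q_\pi)\in R_Y^t$.*
- *(c) If $t>0$, then for each pool layer from $X$ to $Y$ there is a bijection $f:\{y:\theta(\mathbf p,y)\}\to\{y:\theta(\mathbf q,y)\}$ with $(\mathbf py,\mathbf qf(y))\in R_Y^{t-1}$ for all $y$ in its domain.*

*Proof.* Induction on expressions shows that every such family is contained in $\approx$. The family $\approx$ satisfies (a) and (b) by definition.

For (c), classify the finitely many $k_Y$-tuples of both graphs by the values of the expressions of $Y$ of depth at most $t-1$. Finitely many expressions separate the classes, and a continuous function of these gives the indicator of any one class. Pooling this indicator shows that the class occurs equally often on both sides. ∎

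## B Proof of Theorem 4.1

The implication (3)⇒(1) is immediate. Section B.1 proves (2)⇒(3), and Sections B.2–B.5 prove (1)⇒(2).

For the running time, a $k$-tuple has at most $2^{O(k^2)}c^k$ types, where $c$ is the number of sorts. There are at most $(k+1)^k$ choices of $\lambda$ for each channel and task. Pending tasks are found by reachability among states, keeping the at most $k$ original names fixed and taking the others up to renaming. Each $W_{d+1}$ is then obtained from $W_d$ by another reachability computation. This gives the stated bound.

### B.1 A win gives a simulation

Assume that $\mathcal A$ wins, and let $\approx$ refer to $\mathcal A$. Let $\alpha$ and $\beta$ map names to vertices of $G$ and $H$. Call a task $\tau$ *$t$-certified* for $(\alpha,\beta)$ if there are a position $(Z,\lambda,\tau)\in W$ and tuples $\mathbf p\approx_Z^{Nt}\mathbf q$ such that

$$p_i=\alpha(\lambda_i)\ \text{ and }\ q_i=\beta(\lambda_i)\qquad\text{whenever }\lambda_i\ne\bot. \tag{1}$$

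For a state $(X,\mathbf a)$ of $\mathcal B$, put $(\alpha\mathbf a,\beta\mathbf a)$ in $R_X^t$ if

- both tuples have the type of $\mathbf a$, and their atomic types agree; and
- every task pending at $(X,\mathbf a)$ is $t$-certified.

We verify the conditions of Lemma A.1 for $\mathcal B$. Condition (a) is clear. A task pending after a copy or reuse step was already pending before it. This gives (b), and it gives the part of the bijection in (c) on vertices already in the tuples.

Split the remaining vertices that satisfy the mask by their type over the tuple. Each such type corresponds to a creation step, producing a pending task $\tau$. Take a certificate for $\tau$. Since $W_N=W_{N+1}$, fewer than $N$ idle moves lead from its position to an answer with all outcomes in $W$.

Follow these moves with $\mathbf p$ and $\mathbf q$, using Lemma A.1 for $\mathcal A$. When a move appends a name $u$, append $\alpha(u)$ to $\mathbf p$. Its partner under the bijection is $\beta(u)$, because the position is covering and equalities are preserved. When a move appends $\bot$, append any vertex and its partner. Both choices are allowed because $\mathcal A$ is unmasked. Thus (1) is maintained.

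The answer supplies a bijection $f:V_G\to V_H$ with

$$\mathbf py\approx^{N(t-1)}\mathbf qf(y)\qquad\text{for all }y.$$

The position is covering, so $f$ preserves atomic types over $\alpha\mathbf a$ and $\beta\mathbf a$. It therefore restricts to a bijection on the vertices of the type under consideration.

For such a vertex $y$, extend $\alpha$ and $\beta$ by $v_\tau\mapsto y$ and $v_\tau\mapsto f(y)$. Consider a task pending at $\tau$. If its support contains $v_\tau$, then it is a subtask, and the corresponding outcome $(t-1)$-certifies it. Otherwise it was pending at $(X,\mathbf a)$ and is already certified. This proves (c).

Finally, suppose that $\mathbf p\approx^{Nt}_{O_{\mathcal A}}\mathbf q$, and let $\mathbf r$ have their common type. The initial positions certify all tasks pending at $(O_{\mathcal B},\mathbf r)$. Hence $(\mathbf p,\mathbf q)\in R^t_{O_{\mathcal B}}$, and Lemma A.1 gives (3). ∎

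### B.2 Unfolding $\mathcal B$

Now suppose that $\tau^*$ is pending at $(O_{\mathcal B},\mathbf r)$ and that

$$(O_{\mathcal A},\mathbf r|_{\tau^*},\tau^*)\notin W_N. \tag{2}$$

Let $K$ be the order of $\mathcal A$. Form the tree of all sequences of at most $D$ steps from $(O_{\mathcal B},\mathbf r)$, performing every creation step $K+1$ times with different fresh names. We choose $D$ below.

Let $F$ be the graph on all names in this tree, in which each created name is joined to every name in its support. The names in $\mathbf r$ are the *roots*. A created name $v$ has a task $\tau(v)$ with support $S(v)$. For a root $v$, put $S(v)=\emptyset$.

Order the vertices so that the roots come first and every vertex follows its support. Every vertex inherits a sort. Every edge of $F$, and every pair of distinct roots, inherits a status.

Call every created vertex *$0$-rich*. Call $v$ *$(d+1)$-rich* if each subtask of $\tau(v)$ is, up to its new name, the task of at least $K+1$ vertices that are $d$-rich.

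There are finitely many pending tasks up to renaming, so some number $L$ of steps suffices to reach any of them. A vertex created with at least $dL$ steps remaining is then $d$-rich. We take $D=(N+1)L$ and obtain an $N$-rich vertex $v^*$ with task $\tau^*$.

### B.3 The two graphs

The following construction applies to any graph $F$ with roots, sorts and statuses as above. Let $E(u)$ be the set of edges of $F$ at $u$. The *fibre* of $u$ consists of the pairs $(u,a)$ with $a\in\mathbb F_2^{E(u)}$. All of them have the sort of $u$. Define $G$ on the union of the fibres as follows.

- For an edge $e=uv$ of $F$, the pair $(u,a),(v,b)$ has the status of $e$ if $a_e=b_e$, and the opposite status otherwise.
- Pairs over two distinct roots have the status of those roots.
- All other pairs are non-adjacent.

For a non-root $u$, the feature of $(u,a)$ encodes $(u,\sum_ea_e)$. For a root, it encodes only $u$.

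Let $G^u$ arise from $G$ by reversing the parity in the features of the fibre of $u$. Thus $G^u=G$ when $u$ is a root.

Flipping coordinate $e$ in both end fibres of $e$ preserves adjacency. Flipping all edges of a path from $u$ to $u'$ therefore gives an isomorphism

$$G^u\longrightarrow G^{u'} \tag{3}$$

that preserves every fibre and fixes the fibres off the path pointwise.

Let $\mathbf p^*$ be the tuple with entries $(r_i,0)$.

**Lemma B.1.** *$\mathcal B$ separates $(G,\mathbf p^*)$ from $(G^{v^*},\mathbf p^*)$.*

*Proof.* Assign to each node of the unfolding an expression of its channel, namely a product with one factor for each child. If the child has expression $\psi$, then its factor is

- $\psi(\mathbf x_\pi)$ for a copy step;
- $\sum_y\theta\cdot\mathbf 1_{y=x_i}\cdot\psi$ for a reuse step;
- $\sum_y\theta\cdot\chi\cdot\psi$ for a step creating $v$.

Here $\chi$ indicates that $(\mathbf x,y)$ has the child's type and that $y$ has feature $(v,0)$. On our two graphs, this is a continuous function of atoms. The child's type satisfies $\theta$ by construction.

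The resulting network is positive at $\mathbf p^*$ exactly when one can choose vectors $a_u$ with three properties: they vanish at the roots, they have feature $(u,0)$ elsewhere, and they agree across every edge of $F$.

In $G$, the zero vectors qualify. In $G^{v^*}$, the features force the sum of all coordinates to be $1$, whereas agreement across edges forces it to be $0$. ∎

A *configuration* $(Z,\mathbf z,u)$ consists of a channel $Z$ of $\mathcal A$, a tuple $\mathbf z\in V_F^{k_Z}$ of *cops*, and a *robber* $u$ not in $\mathbf z$. A set $\mathcal R$ of configurations is an *escape strategy* if each member whose robber is not a root satisfies two conditions.

- For each copy layer from $Z$ to $Z'$, there is $(Z',\mathbf z_\pi,u')\in\mathcal R$ with a path from $u$ to $u'$ avoiding $\mathbf z_\pi$.
- For each pool layer from $Z$ to $Z'$ and each $y\in V_F$, there is $(Z',\mathbf zy,u')\in\mathcal R$ with a path from $u$ to $u'$ avoiding $\mathbf z$.

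**Lemma B.2.** *Let $(Z,\mathbf z,u)$ belong to an escape strategy, and let each $p_i$ lie in the fibre of $z_i$. Then all expressions of $Z$ agree on $(G,\mathbf p)$ and $(G^u,\mathbf p)$.*

*Proof.* We use induction on expressions, for all configurations of the strategy at once. The claim is trivial if $u$ is a root. Atoms agree because $\mathbf p$ avoids the fibre of $u$, and function applications preserve agreement.

For a copy layer, the isomorphism (3) fixes $\mathbf p_\pi$. We may thus replace $u$ by $u'$ and apply the induction hypothesis.

For a pool layer, split the sum by fibres. For the fibre of $y$, take the corresponding $u'$. The isomorphism (3) fixes $\mathbf p$ and permutes this fibre. The partial sum in $G^u$ therefore equals that in $G^{u'}$, which equals that in $G$ by induction. ∎

### B.4 Forgetting a vertex does not help

In the simulation game, $\mathcal A$ must keep the support covered. The cops are under no such obligation: they may abandon earlier vertices, reoccupy them in another arrangement, and let the robber back. The robber responds by contracting each abandoned vertex with a later one. A reoccupation then becomes an idle move in the simulation game.

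**Lemma B.3.** *Some escape strategy contains $(O_{\mathcal A},\mathbf r,v^*)$.*

*Proof.* The definition of $W_d$ gives the following property.

> $(*)$ If a covering position is outside $W_d$, then so is every result of an idle move from it.

A *stack* for $(Z,\mathbf z,u)$ consists of disjoint nonempty sets $P_1,\dots,P_m\subseteq V_F$, with least elements $v_1,\dots,v_m$, together with a map $g:[k_Z]\to[m-1]\cup\{\bot\}$ that assigns cops to sets. It must satisfy (S1)–(S4).

**(S1)** We have $v_1<\dots<v_m=u$, and no set contains a vertex after $u$. Every vertex of $P_i\setminus\{v_i\}$ has an earlier neighbour in $P_i$. For every $l$, the vertices of $S(v_l)$ lie in distinct sets among $P_1,\dots,P_{l-1}$.

**(S2)** If $z_c\in P_i$, then $g(c)=i$. A cop outside all sets may be assigned to a set as well.

**(S3)** Every $i<m$ is a value of $g$.

For the last condition, define an *$l$-naming* to be a map $\nu:[m]\cup\{\bot\}\to S(v_l)\cup\{\bot\}$ with $\nu(\bot)=\bot$ such that

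- for $i<l$, $\nu(i)$ is the vertex in $P_i\cap S(v_l)$, or $\bot$ if there is none;
- for $i\ge l$, $\nu(i)$ is arbitrary.

**(S4)** For each non-root $v_l$, there is $d_l$ such that $v_l$ is $d_l$-rich and

$$(Z,\nu\circ g,\tau(v_l))\notin W_{d_l}\qquad\text{for every $l$-naming }\nu.$$

By (S1) and (S3), all positions in (S4) are covering.

We show that the configurations with a stack form an escape strategy. The initial configuration has a stack: take the roots and then $v^*$ as singletons, and assign each cop to the set in which it stands. Condition (S4) is then (2).

*Pool layer, with the new cop on $y\ne u$.* The robber stays. Assign the new cop to the set containing $y$, or to $\bot$ if there is none. Every position in (S4) undergoes an idle move, so $(*)$ applies.

*Pool layer, with the new cop on $u$.* The position in (S4) for $l=m$ is covering and outside $W_{d_m}$. Hence $d_m\ge1$, and answering with this pool layer has an outcome outside $W_{d_m-1}$. Let $\tau'$ be the subtask of that outcome.

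By richness, $\tau'$ is the task of a $(d_m-1)$-rich vertex $w$ not in $\mathbf z$. Since $u\in S(w)$, this vertex is adjacent to $u$ and comes after it. The robber moves to $w$. Append $P_{m+1}=\{w\}$ and assign the new cop to $P_m$.

Conditions (S1)–(S3) hold, using $S(w)\subseteq S(u)\cup\{u\}$. For $l\le m$, condition (S4) follows from $(*)$. For $l=m+1$, the position is the chosen outcome.

*Copy layer.* Replace $\mathbf z$ by $\mathbf z_\pi$ and $g$ by $g\circ\pi$. Conditions (S1) and (S2) persist, and so does (S4), by $(*)$. Only (S3) may fail.

We repair it by repeating the following operation, which preserves (S1), (S2) and (S4) and decreases $m$. Choose $i<m$ outside the image of $g$. By (S2), the set $P_i$ contains no cop. The indices below are those before renumbering.

**Case 1: $P_i$ meets no $S(v_l)$.** Delete $P_i$. No position in (S4) for a remaining set changes.

In the other two cases, let $j$ be the largest index with $P_i\cap S(v_j)\ne\emptyset$. Then $j>i$.

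**Case 2: $j=m$.** The robber enters $P_i$ and walks inside it to $v_i$. Delete $P_{i+1},\dots,P_m$ and assign their cops to $\bot$. Remove all vertices after $v_i$ from the remaining sets, leaving the other assignments unchanged.

Earlier neighbours and the supports of $v_1,\dots,v_i$ survive this removal, so (S1) holds. Condition (S2) holds because the sets only shrink. For $l\le i$, each new position in (S4) is an old one, obtained by naming every deleted set $\bot$.

**Case 3: $j<m$.** Merge $P_j$ into $P_i$, and reassign its cops to $i$. The least element is still $v_i$, and $v_j$ has an earlier neighbour in $P_i$.

A support $S(v_l)$ can meet the old $P_i$ only if $l\le j$, and the old $P_j$ only if $l>j$. No support meets both, so (S1) holds. Condition (S2) is clear.

For (S4), fix $l\ne j$ and a new $l$-naming. The cops assigned to the merged set are exactly those formerly assigned to $j$.

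- If $l<j$, an old $l$-naming was free to give $j$ any name.
- If $l>j$, the merged set meets $S(v_l)$ exactly where $P_j$ did, so these cops keep their names.

In either event the position already occurred in (S4).

The repair ends with a stack. The robber has walked only through vertices outside $\mathbf z_\pi$, as required. ∎

### B.5 Completing the proof

By Lemmas B.2 and B.3, no network of $\mathcal A$ separates $(G,\mathbf p^*)$ from $(G^{v^*},\mathbf p^*)$. By Lemma B.1, a network of $\mathcal B$ does. The two graphs have equal size and are computable from the architectures. This proves (1)⇒(2) and the last assertion of Theorem 4.1. ∎

## C Proof of Theorem 4.2

Let $\Gamma$ be a linear grammar over $\Sigma$, with start symbol $Q_0$. We may assume that its rules have the forms $Q\Rightarrow\sigma Q'$, $Q\Rightarrow Q'\sigma$ and $Q\Rightarrow\varepsilon$. We construct an architecture $\mathcal A_\Gamma$ of order $k+1$ that attains $k$-WL exactly when $L(\Gamma)=\Sigma^*$.

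### C.1 The architecture

The sorts are *source*, *core*, and the *wire* sorts $(\sigma,i)\in\Sigma\times\mathbb Z_3$, with letter $\sigma$ and phase $i$. Write $x\to y$ if $x$ and $y$ are adjacent and one of the following holds:

- $x$ is a source and $y$ is not;
- both are wires, and the phase of $y$ is that of $x$ plus one;
- $x$ is a wire and $y$ is a core vertex.

This is a condition on types, so it can be used in masks.

Take three copies of $\mathcal F_{k,k}$. In the first, mask every summation by "$y$ is not a source". In the second, mask every summation by "$y$ is not a core vertex". The output channel $O$ of $\mathcal A_\Gamma$ copies the outputs of these two.

The third copy is unmasked. Its output is copied only by a channel $T$ of order three, which is reached through the following *gate*:

$$
\begin{aligned}
O&\leftarrow\textstyle\sum_yV(y),\\
V(x_1)&\leftarrow\textstyle\sum_y[x_1\to y,\ y\text{ a wire}]\,U(x_1,y),\\
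U(x_1,x_2)&\leftarrow\textstyle\sum_y[E(x_2,y),\ y\ne x_1,\ x_2\not\to y]\,T(x_1,x_2,y),\\
V(x_1)&\leftarrow\textstyle\sum_y[x_1\text{ a source},\ y\text{ a core vertex}]\,Q_0(x_1,y).
\end{aligned}
$$

The three kinds of grammar rule add to the gate, respectively,

$$
\begin{aligned}
Q(x_1,x_2)&\leftarrow\textstyle\sum_y[x_1\to y,\ y\text{ a wire with letter }\sigma]\,Q'(y,x_2),\\
Q(x_1,x_2)&\leftarrow\textstyle\sum_y[y\to x_2,\ y\text{ a wire with letter }\sigma]\,Q'(x_1,y),\\
Q(x_1,x_2)&\leftarrow\textstyle\sum_y[x_1\to x_2]\,T(x_1,x_2,y).
\end{aligned}
$$

Each of the first two lines abbreviates a pool layer into a private channel of order three, followed by one copy layer.

Call a graph *open* if $T$ can be reached from $O$ by choosing vertices that satisfy the successive masks. This happens exactly when the graph contains one of the following:

- a *defect*, meaning a path $x_1x_2x_3$ with $x_2$ a wire, $x_1\to x_2$ and $x_2\not\to x_3$;
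- a $\to$-walk from a source to a core vertex whose wires spell a word in $L(\Gamma)$.

### C.2 If $L(\Gamma)=\Sigma^*$

Suppose that $\mathcal A_\Gamma$ does not separate $G$ and $H$. If either graph is open, follow its choices to $T$, using Lemma A.1. This shows that the third copy of $\mathcal F_{k,k}$ does not separate the graphs. They are therefore $k$-WL equivalent.

Suppose that neither graph is open. Then no component contains both a source and a core vertex. Indeed, a shortest path between the two sorts has only wires inside. In the absence of defects it is a $\to$-walk, and its word lies in $L(\Gamma)$.

Let $P$ be a connected labelled graph of treewidth at most $k$. If $P$ has no source, its homomorphism counts in $G$ and $H$ agree, by (F2) applied to the first copy of $\mathcal F_{k,k}$. If it has no core vertex, use the second copy. If it has both, then both counts are zero. By (F2), the graphs are $k$-WL equivalent.

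### C.3 If some word $w$ is not in $L(\Gamma)$

By Corollary 5.1 and Theorem 4.1, $\mathcal F_{2,1}$ loses against $\mathcal F_{2,2}$. Let $F_0$ be the component of $v^*$ in the unfolding given by Section B.2. It has no roots. Its treewidth is at most two, since the earlier neighbours of each vertex form a clique of size at most two. Lemma B.3 gives an escape strategy on $F_0$ against $\mathcal F_{2,1}$.

Give all vertices of $F_0$ the core sort. Attach a path that starts at a new source, passes through wires spelling $w$ with consecutive phases, and ends at a vertex $c$ of $F_0$. Call the result $F$, and give every edge the status adjacent.

The graph $F$ is connected and has treewidth at most two. The escape strategy extends to it: the robber treats cops on the new path as if they stood on $c$.

Construct $G$ and $G^{v^*}$ from $F$ as in Section B.3. Let $\tilde G$ and $\tilde H$ be their subgraphs induced by the vertices whose feature records parity $0$. These have equal size, since $F$ has no isolated vertex. We use four properties of this pair.

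1. **$k$-WL separates them.** Give each vertex $u$ of $F$ the feature $(u,0)$. The parity argument of Lemma B.1 shows that $F$ maps to $\tilde G$ but not to $\tilde H$. Now apply (F2).

2. **$\mathcal F_{2,1}$ does not separate them.** By Lemma B.2, it does not separate $G$ and $G^{v^*}$. Evaluating a network on the induced subgraphs amounts to inserting a feature test in each of its summations.

3. **They become isomorphic on deleting the sources, and also on deleting the core vertices.** Use (3) to move the reversed parity into a deleted fibre.

4. **Neither is open.** The vectors remaining in a wire fibre are $(0,0)$ and $(1,1)$, and the source fibre has one vertex. Each wire therefore has at most one neighbour in the preceding fibre, and all its other neighbours lie in the next fibre. So there is no defect. Every $\to$-walk from the source to the core spells $w$.

By property 3, the first two copies of $\mathcal F_{k,k}$ agree on the pair. By property 4, all sums into $T$ may be replaced by zero without changing the output.

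The remaining gate expressions are networks of $\mathcal F_{2,1}$. To see this, send $O$ and $V$ to $O_0$ and $O_1$, the binary channels to $O_2$, and the private channels to $M_{\{1\}}$ or $M_{\{2\}}$. The masks become function applications. By property 2, these expressions agree on the pair as well.

Hence $\mathcal A_\Gamma$ does not separate $\tilde G$ and $\tilde H$, although $k$-WL does.

Undecidability now follows from (F3). The grammars with $L(\Gamma)\ne\Sigma^*$ are recursively enumerable, so those with $L(\Gamma)=\Sigma^*$ are not. This gives the last assertion of Theorem 4.2. ∎
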